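# A Square-Root Law for the Generalized Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized forward-backward algorithm of Azuma and Matsumoto computes a mixed moment of orders $n_1,\dots,n_K$ on a trellis by carrying all lower moments, about $D=n_1\cdots n_K$ numbers per node. We show that, for fixed $K$, positive potentials and non-negative features, the right cost is the square root of this number. We give a deterministic algorithm that spends $D^{1/2+o(1)}$ time per arc, up to factors polynomial in the bit lengths and in the logarithm of the trellis size. It outputs a short weighted list of paths that reproduces all these moments with exponentially small relative error. The same list normalizes every CRF with an analytic global energy of comparable strength, including polynomial energies. A backward pass gives all node marginals, and a randomized variant gives samples. The exponent $1/2$ is optimal, unconditionally for space and under the Strong Exponential Time Hypothesis for time.

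## 1 Introduction

Training a sequence model requires summations over all paths of a trellis. Let $\Phi(\pi)$ be the product of the potentials on a path $\pi$, and let $F(\pi)=(F_1(\pi),\dots,F_K(\pi))$ be the sum of its feature vectors. Azuma and Matsumoto [1] extended the forward-backward algorithm to the form

$$\sum_{\pi}\Phi(\pi)F_1(\pi)^{n_1}\cdots F_K(\pi)^{n_K}. \tag{1}$$

Their wider aim was to handle non-linear functions of the features,

$$Z(g):=\sum_\pi \Phi(\pi)\,g(F(\pi)). \tag{2}$$

They treated the expected F-measure by expanding $g$ into terms of the form (1), and they named Conditional Random Fields (CRFs) with polynomial kernels as a next target. The more sharply $g$ varies, the higher the orders that such an expansion needs. The reach of the method therefore depends on how the cost grows with $D=n_1\cdots n_K$.

The recursion of [1] takes about $D^2$ operations per node, and Fourier transforms are proposed there to bring this close to $D$. Related formulations [2,3,4] also keep one variable for every lower moment. Two standard approximations do not give what we need.

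- The monomial $x^n$ is uniformly close on $[0,1]$ to a polynomial of degree about $\sqrt n$ [5]. This controls only the absolute error, while (1) can be exponentially smaller than its trivial upper bound.
- Features can be rounded to a grid, as in approximate counting [6]. The mesh must then shrink with the order, the path length and the required precision.

In this paper we determine the exponent of $D$ for computing (1) and (2) with small *relative* error. It is $1/2$. Our forward pass keeps $D^{1/2+o(1)}$ weighted paths at each node, up to polylogarithmic factors, and it does not need to know $g$.

Several ingredients come from earlier work. Thinning a particle cloud while matching local moments is the recombination method of Litterer and Lyons [7], and making such thinning unbiased follows Deville and Tillé [8]. Our clustering adapts Dudley's argument for approximating convex bodies [9], written in Minty's coordinates [10], together with a recursion on caps in the spirit of Arya, da Fonseca and Mount [11]. The projection in our backward pass is a discrete form of Sloan's hyperinterpolation [12]. Convexity also gives a square-root saving in the evaluation of one polynomial [13].

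There are two new steps. The first is a partition of the particles into about $\sqrt D$ clusters such that, for every $g$ and every continuation of the paths, the terms of each cluster are either negligible or of nearly equal size. This turns moment matching into a relative-error guarantee. The second is a backward pass on the square roots of probabilities, which prevents errors from growing exponentially along the trellis.

Sect.2 gives the algorithm and the lower bounds. Sect.3 applies them and compares the results with past studies. Sect.4 describes what remains open, and Sect.5 concludes.

## 2 A Forward-Backward Algorithm with Square-Root Cost

As in [1], we work with a directed acyclic graph (DAG) $G=(V,E)$ in which every node lies on a path from $\mathrm{src}$ to $\mathrm{snk}$. A node $v$ has a potential $\phi(v)=e^{w(v)}$ and a feature vector $f(v)\in\mathbb N^K$. The score $w(v)$ is a dyadic rational, and each score and feature has at most $b$ binary digits. Put

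$$\Phi(\pi)=\prod_{v\in\pi}\phi(v),\qquad F(\pi)=\sum_{v\in\pi}f(v),\qquad \mathcal B=\prod_{k=1}^K\big[0,\max_\pi F_k(\pi)\big].$$

When $Z(g)>0$, let $P_g(\pi)=\Phi(\pi)g(F(\pi))/Z(g)$.

The number $K$ is fixed, and implicit constants may depend on it. Let $\boldsymbol n=(n_1,\dots,n_K)$ be positive integers and $D=n_1\cdots n_K$. We write $\Lambda$ for any factor of the form $2^{O(\sqrt{\log 2D})}$, so that $\Lambda=D^{o(1)}$.

**Definition 1.** A function $g:\mathcal B\to[0,\infty)$ has *order* $\boldsymbol n$ if, for each $x\in\mathcal B$, there are a constant $\gamma\ge0$ and a function $c$ with the following properties. The function $c$ is holomorphic near the polydisc $\{z\in\mathbb C^K:|z_k|\le 1/2\}$, is real at real points, and satisfies $|\partial_kc|\le 2n_k$ on the polydisc. Moreover,

$$g\big(x_1(1+z_1),\dots,x_K(1+z_K)\big)=\gamma e^{c(z)}$$

for all real $z$ in the polydisc at which the left side is defined.

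A monomial $x_1^{j_1}\cdots x_K^{j_K}$ with $0\le j_k\le n_k$ has order $\boldsymbol n$, with $c=\sum_k j_k\ln(1+z_k)$ and $0^0=1$. Orders add when functions are multiplied. The definition is invariant under rescaling of the features, so it also covers fixed-point features.

### 2.1 Clustering Affine Functions

Let $a_1,\dots,a_P$ be affine functions on $\mathbb R^d$, where $d\le K$, and let $Q=[-1,1]^d$. An index $i$ is *$\ell$-active* at $\theta$ if $a_i(\theta)\ge\max_ja_j(\theta)-\ell$. A *cell* is either the empty set or the image of $Q$ under a given, possibly singular, affine map.

An *$(\ell,\ell')$-clustering* is a partition of the indices into clusters $I$, each with a cell $\Pi_I$, such that

- $\Pi_I$ contains every point of $Q$ at which a member of $I$ is $\ell$-active;
- $|a_i-a_j|\le\ell'$ on $\Pi_I$ for all $i,j\in I$.

**Lemma 1.** *There is a constant $C\ge1$ with the following property. Suppose that all partial derivatives of the $a_i$ are at most $R$ in absolute value, and let $t$ be a positive integer. Then an $(R/t^2,\,CR/t^2)$-clustering with at most $Ct^d$ clusters can be found in $P(2t)^{O(1)}$ operations.*

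*Proof.* Scale the functions so that $R=t^2$, and subtract a common constant so that $\max_i a_i(0)=0$. An index with $a_i(0)<-2dt^2-1$ is nowhere $1$-active in $Q$. Put these indices in one cluster with an empty cell.

Round the $d+1$ coefficients of each remaining function to the nearest integers, and call the result its *type*. There are $O(t^{2d+2})$ types. Let $\psi$ be the maximum of the types that occur. Put $h=3d+2$, and define the *cap* of a type $\tau$ as

$$U_\tau=\{\theta\in Q\cap t^{-2}\mathbb Z^d:\ \psi(\theta)-\tau(\theta)\le h\}.$$

If an index of type $\tau$ is $1$-active at $\theta\in Q$, then $\psi(\theta)-\tau(\theta)\le d+2$. Moving to a corner of a grid cube containing $\theta$ changes $\psi-\tau$ by at most $2d$. Hence $\theta\in\operatorname{conv}U_\tau$. In particular, types with empty caps can join the cluster with the empty cell.

Let $Y\subseteq Q$ be a non-empty finite set of affine dimension $m$. A *frame* of $Y$ consists of points $y_0,\dots,y_m\in Y$ spanning a simplex of largest $m$-dimensional volume. Every point of $Y$ has barycentric coordinates in $[-1,1]$, since otherwise exchanging it for a vertex would increase the volume. Therefore the cell

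$$\Pi(Y)=\Big\{y_0+\sum_{r=1}^m c_r(y_r-y_0):\ |c_r|\le1\Big\}\subseteq(2d+1)Q$$

contains $\operatorname{conv}Y$. An affine function bounded in absolute value by $M$ on the frame is bounded by $(2d+1)M$ on $\Pi(Y)$.

Let $\theta_\tau$ be the centroid of a frame of $U_\tau$, and let $p_\tau$ be the gradient of $\tau$. Cluster the types by the coordinatewise integer part of

$$s_\tau=p_\tau/t+t\,\theta_\tau\in[-2t,2t]^d.$$

This gives at most $(4t+1)^d$ clusters.

Let $\sigma$ and $\tau$ be in the same cluster. The inequality $x\cdot y\le\|x+y\|^2/4$ gives

$$(p_\tau-p_\sigma)\cdot(\theta_\tau-\theta_\sigma)\le\|s_\tau-s_\sigma\|^2/4\le d/4 .$$

By convexity of $\psi$, we also have $(\tau-\sigma)(\theta_\sigma)\le(\psi-\sigma)(\theta_\sigma)\le h$. Adding the two bounds,

$$(\tau-\sigma)(\theta_\tau)\le h+d/4. \tag{3}$$

On the other hand, $\tau-\sigma\ge\tau-\psi\ge-h$ on $U_\tau$. So $\tau-\sigma+h$ is non-negative on the frame of $U_\tau$, and by (3) its average there is $O(1)$. It follows that $|\tau-\sigma|=O(1)$ on the frame, and hence on $U_\tau$.

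Let $Y$ be the union of the caps in a cluster. By the triangle inequality, any two types of the cluster differ by $O(1)$ on $Y$, and hence on $\Pi(Y)$. The rounding errors are also $O(1)$ on $\Pi(Y)$. We take $\Pi(Y)$ as the cell of the cluster. All caps and frames can be found by exhaustive search in $(2t)^{O(1)}$ operations. □

One use of Lemma 1 with a large $t$ would be too slow, so we apply it repeatedly with a small $t$.

**Lemma 2.** *Let $d=K$ and $|\partial_ka_i|\le n_k\ell$ for all $i,k$. Then an $(\ell,O(\ell))$-clustering with at most $\sqrt D\,\Lambda$ clusters can be found in $P\Lambda$ operations.*

*Proof.* First consider any dimension $d\le K$ and a common bound $\rho\ell$ on the derivatives, with $\rho\ge1$. Put

$$m=\big\lceil\sqrt{\log_2 2\rho}\,\big\rceil,\qquad r=\lceil\rho^{1/m}\rceil,\qquad t=\lceil\sqrt{Cr}\,\rceil,\qquad R_j=4C\ell r^{m-j}.$$

Then $R_0\ge\rho\ell$, and for $j<m$ we have $R_j/t^2\ge\ell$ and $CR_j/t^2\le R_{j+1}$.

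Apply Lemma 1 with $R_0$. In each cluster with a non-empty cell, subtract one member from all members and compose with the affine map from $Q$ onto the cell. The resulting functions are bounded by $R_1$ on $Q$, so their partial derivatives are bounded by $R_1$. An index that is $\ell$-active in the whole family is also $\ell$-active within its cluster. We can therefore repeat the step inside each cluster and map the new cells back.

After $m$ rounds we have an $(\ell,4C\ell)$-clustering. It has at most $(Ct^d)^m=\rho^{d/2}2^{O(m)}$ clusters and takes $P2^{O(m)}$ operations.

For unequal bounds, assume $n_1\ge\dots\ge n_K$ and put $n_{K+1}=1$. We work in stages $d=1,\dots,K$. After stage $d$, each cluster has a cell $\Pi\subseteq\mathbb R^d$ with two properties. It contains the first $d$ coordinates of every point of $Q$ where a member is $\ell$-active, and the members differ by $O(n_{d+1}\ell)$ on $\Pi\times\{0\}$.

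At stage $d$, subtract one member from the others, restrict the functions to $\Pi\times[-1,1]\times\{0\}$, and parametrize this set by $[-1,1]^d$. Here $\Pi$ is the cell from the previous stage and is absent when $d=1$. Clusters with empty cells are left alone. The derivatives are now $O(n_d\ell)$.

An index that is $\ell$-active at $\theta\in Q$ is still $2Kn_{d+1}\ell$-active after the last $K-d$ coordinates of $\theta$ are set to zero. So the first part of the proof, with this tolerance and $\rho=O(n_d/n_{d+1})$, completes the stage. The final number of clusters is at most

$$\Lambda\prod_{d=1}^K(n_d/n_{d+1})^{d/2}=\sqrt D\,\Lambda. \qquad\square$$

The affine maps in one round have entries of $O(\log 2t)$ bits. Thus the composed maps in Lemma 2 have entries of $O(\log 2D)$ bits.

### 2.2 Compressing a List of Particles

Let $\mathcal C$ be the class of functions $c$ that are holomorphic near $\{\xi\in\mathbb C^K:|\xi_k|\le4\}$, are real at real points, and satisfy $|\partial_kc|\le n_k$ on this polydisc. Given $(w_i,\xi_i)\in\mathbb R\times[0,1]^K$ for $i=1,\dots,P$, and given $c\in\mathcal C$, put $T_i=e^{w_i+c(\xi_i)}$.

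**Lemma 3.** *For every integer $L\ge1$, the indices can be partitioned in $P\Lambda L^{O(1)}$ operations into at most $\sqrt D\,\Lambda L^{O(1)}$ clusters such that, for every $c\in\mathcal C$, each cluster is*

- light: *$T_i\le e^{-L}\max_{j\le P}T_j$ for all members $i$; or*
- flat: *$T_i\le4T_j$ for all members $i,j$.*

*Proof.* Write $\|\xi\|_{\boldsymbol n}^2=\sum_kn_k\xi_k^2$. Apply Lemma 2, with $\ell=(2K+1)L$, to

$$a_i(\theta)=w_i-K\|\xi_i\|_{\boldsymbol n}^2+(2K+1)\sum_kn_k\theta_k\xi_{ik}.$$

Fix $c\in\mathcal C$. Cauchy's estimate gives $|\partial_k\partial_lc|\le\min(n_k,n_l)\le\sqrt{n_kn_l}$ on $[0,1]^K$. With $r_{ij}=\|\xi_j-\xi_i\|_{\boldsymbol n}^2$, Taylor's theorem and the Cauchy–Schwarz inequality give

$$|c(\xi_j)-c(\xi_i)-\nabla c(\xi_i)\cdot(\xi_j-\xi_i)|\le Kr_{ij}/2. \tag{4}$$

Suppose that $T_i>e^{-L}\max_jT_j$. Define $\theta\in Q$ by $(2K+1)\theta_k=\partial_kc(\xi_i)/n_k+2K\xi_{ik}$. Expanding the squares shows that, for all $j$,

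$$a_j(\theta)-a_i(\theta)=w_j-w_i+\nabla c(\xi_i)\cdot(\xi_j-\xi_i)-Kr_{ij}.$$

Together with (4), this yields

$$\tfrac12Kr_{ij}\ \le\ \ln(T_j/T_i)-\big(a_j(\theta)-a_i(\theta)\big)\ \le\ \tfrac32Kr_{ij}. \tag{5}$$

Since $\ln(T_j/T_i)\le L$, the left inequality shows that $i$ is $L$-active at $\theta$. So $\theta$ lies in the cell $\Pi$ of the cluster of $i$. For $j$ in that cluster we have $|a_j(\theta)-a_i(\theta)|=O(L)$, and the same inequality gives $r_{ij}=O(L)$.

Consequently, for a suitable constant $C'$, a cluster is light for every $c$ if its cell is empty or if some coordinate $\sqrt{n_k}\,\xi_{jk}$ varies by more than $C'\sqrt L$ on it. Leave these clusters unchanged.

Subdivide each other cluster so that any two members of a part satisfy

$$r_{ij}\le\frac1{5K}\qquad\text{and}\qquad |a_j-a_i|\le0.3\ \text{ on }\Pi .$$

A grid in the coordinates $\sqrt{n_k}\,\xi_k$ achieves the first condition with $O(L^{K/2})$ parts. For the second, subtract one member and compose with the parametrization of $\Pi$. The resulting $K+1$ coefficients are $O(L)$, so a grid on them has $O(L^{K+1})$ parts.

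The partition does not depend on $c$. If a part is not light, it has a member $i$ as above, and (5) gives $|\ln(T_j/T_i)|\le0.6$ for all its members $j$. Since $e^{1.2}<4$, the part is flat. □

A *particle* is a pair $(w_i,x_i)$ with $w_i$ dyadic and $x_i\in\mathbb N^K\cap\mathcal B$. Given $P$ particles, a *flow* is a finite non-negative combination of vectors

$$\big(e^{w_i}g(x_i+y)\big)_{i=1}^P, \tag{6}$$

where $g$ has order $\boldsymbol n$, $y\ge0$, and $x_i+y\in\mathcal B$ for all $i$. Below, products and square roots of vectors are taken entrywise, and norms are Euclidean.

**Lemma 4 (Compression).** *Let $0<\delta<1$, and let $s'$ be the maximum bit length of a particle plus $\log(2P/\delta)$. In expected time $P\Lambda s'^{\,O(1)}$ one can compute random multipliers $\lambda_i\ge0$ with $\mathbb E\lambda_i=1$, and a representation of an orthogonal projection $\Gamma$ on $\mathbb R^P$. Put $J=\Gamma\operatorname{diag}(\sqrt\lambda)$. For every outcome and every flow $T$:*

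*(a) at most $\sqrt D\,\Lambda s'^{\,O(1)}$ multipliers are non-zero;*

*(b) $\big|\sum_i(\lambda_i-1)T_i\big|\le\delta\sum_iT_i$;*

*(c) $\|J\|\le1+\delta$ and $\|J\sqrt{\lambda T}-\sqrt T\|\le\delta\|\sqrt T\|$.*

*The projection can be applied within the same time bound. Properties (a)–(c) can also be obtained deterministically.*

*Proof.* Put $\eta=\delta/(7P)$. Choose an integer $L=O(\log(2DP/\delta))$ with $e^L\ge2D$ and $3\sqrt P e^{-L/2}\le\eta$.

*Clusters.* For $x\in\mathbb N^K$, let $\underline x$ be obtained by keeping the four leading binary digits of each coordinate and setting the other digits to zero. Group the particles by $\underline x$. There are $O(s'^K)$ groups. Within a group write $x_k=\underline x_k(1+\xi_k/8)$ with $\xi\in[0,1]^K$, taking $\xi_k=0$ when $x_k=0$.

For a vector (6), use Definition 1 at $\underline x+y$ and substitute

$$z_k=\frac{\underline x_k}{\underline x_k+y_k}\cdot\frac{\xi_k}{8},$$

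reading $0/0$ as $0$. On the group, the vector then equals $\gamma e^{w_i+c(\xi_i)}$ for some $\gamma\ge0$ and $c\in\mathcal C$. Apply Lemma 3 to each group.

Let $\mathcal P\subseteq\mathbb R^P$ consist of the vectors that agree, on each cluster separately, with a polynomial in $(w_i,x_i)$ of degree at most $N$. Here $N=O(L^3)$ is fixed by the next step. Let $\Gamma$ be the orthogonal projection onto $\mathcal P$.

*Approximation.* We claim that every flow satisfies

$$\|\sqrt T-\Gamma\sqrt T\|\le\eta\|\sqrt T\|. \tag{7}$$

Normalize $T$ so that $\sum_iT_i=1$, and fix a cluster. Write $T=T'+T''$, where $T'$ collects the summands that are flat on this cluster. The other summands are light, so $T''_i\le e^{-L}$ on the cluster.

Consider one non-zero flat summand. For $\xi\in[0,1]^K$, the function $\zeta\mapsto c(\zeta\xi)-c(0)$ is holomorphic and bounded by $4KD$ on $|\zeta|\le4$. So the Taylor polynomial of $c$ of degree $m$ has error at most $2KD\,4^{-m}$ on $[0,1]^K$. This is below $e^{-L}/8$ for some $m=O(L)$.

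After subtracting a constant, $w_i+c(\xi_i)$ lies in $[-\ln4,\ln4]$ on the cluster. Composing with a Taylor polynomial of $\exp$ of degree $O(L)$ therefore approximates the summand with relative error at most $e^{-L}$. Summing these approximations gives a polynomial $q$ of degree $O(L^2)$ with $|q_i-T'_i|\le e^{-L}T'_i$ on the cluster.

Let $M\le1$ be the maximum of $T'$ on the cluster. If $M=0$, approximate $\sqrt T$ by zero. Otherwise $T'$ is flat, so $q_i/M\in[1/8,3/2]$. Truncate the binomial series for $\sqrt{1+(q_i/M-1)}$ at degree $O(L)$, with error at most $e^{-L}$, and multiply by $\sqrt M$. In both cases we get a polynomial of degree $O(L^3)$ that is within $3e^{-L/2}$ of $\sqrt{T_i}$ on the cluster. This proves (7).

*Multipliers.* Let $H=O(N^{K+1})$ be the number of monomials of degree at most $2N$ in $K+1$ variables. Start from $\lambda=(1,\dots,1)$. While some cluster has more than $H$ positive multipliers, do the following.

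1. Choose $H+1$ of them. Find a non-zero vector $\zeta$ supported on them that is orthogonal to the values of all these monomials. Its entries sum to zero, so both signs occur.
2. Let $t_+,t_->0$ be maximal with $\lambda+t_+\zeta\ge0$ and $\lambda-t_-\zeta\ge0$. Move to the first vector with probability $t_-/(t_++t_-)$, and otherwise to the second.
3. Round the changed entries, without bias, to adjacent multiples of $\nu$, where $\nu$ is the largest power of two not exceeding $\eta/P^2$.

Each iteration preserves $\mathbb E\lambda$ and removes a particle permanently. There are thus at most $P$ iterations, each on numbers of polynomial length. At the end each cluster has at most $H$ positive multipliers, which proves (a).

Step 2 preserves $\sum_i\lambda_i$, and it preserves $\sum_i\lambda_iq_i^2$ for every $q\in\mathcal P$. The absolute changes made in all executions of step 3 sum to at most $\eta$. Therefore

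$$\lambda_i\le2P,\qquad \|\Gamma\operatorname{diag}(\lambda)\Gamma-\Gamma\|\le\eta. \tag{8}$$

Since $JJ^{\mathsf T}=\Gamma\operatorname{diag}(\lambda)\Gamma$, we get $\|J\|\le1+\eta$. For a normalized flow, write $\sqrt T=q+r$ with $q=\Gamma\sqrt T$, so that $\|q\|\le1$ and $\|r\|\le\eta$. By (8),

$$\Big|\sum_i(\lambda_i-1)T_i\Big|\le\eta+2P(2\eta+\eta^2)\le\delta,$$

$$\|J\sqrt{\lambda T}-\sqrt T\|\le\|\Gamma(\lambda q)-q\|+\|\lambda r\|+\|r\|\le(2P+2)\eta\le\delta .$$

This proves (b) and (c). These bounds hold for every outcome, so fixing the random choices gives the deterministic version. To apply $\Gamma$, solve the normal equations in each cluster, which have at most $H$ unknowns. □

### 2.3 Forward Pass

For $0<\varepsilon<1$, put $s=b+\log(2|V|/\varepsilon)$. Paths are represented by back-pointers.

**Theorem 1 (Square-Root Forward Algorithm).** *In deterministic time*

$$(|V|+|E|)\,\sqrt D\,\Lambda\,s^{O(1)} \tag{9}$$

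*one can compute weights $\omega(\pi)\ge0$, non-zero on at most $\sqrt D\,\Lambda s^{O(1)}$ paths, such that*

$$e^{-\varepsilon}Z(g)\ \le\ \hat Z(g):=\sum_\pi\omega(\pi)g(F(\pi))\ \le\ e^{\varepsilon}Z(g) \tag{10}$$

*simultaneously for all $g$ of order $\boldsymbol n$.*

*A randomized version runs in expected time (9) and satisfies (10) for every outcome. Fix $g$ of order $\boldsymbol n$ with $Z(g)>0$, run this version, and draw $\pi$ with probability $\omega(\pi)g(F(\pi))/\hat Z(g)$. Then the overall probability of every path $\pi$ is within a factor $e^{\pm2\varepsilon}$ of $P_g(\pi)$.*

*Proof.* Let $\delta$ be the largest power of two not exceeding $\varepsilon/(3|V|)$. We build a list $A(v)$ of particles for each node, in topological order. Each particle belongs to a distinct path from $\mathrm{src}$ to $v$ and carries the exact feature sum of that path.

The list $A(\mathrm{src})$ consists of $(w(\mathrm{src}),f(\mathrm{src}))$. At any other node $v$, form the *candidates*

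$$(w+w(v),\ x+f(v)),\qquad (u,v)\in E,\quad (w,x)\in A(u).$$

Apply Lemma 4 to them and delete those with $\lambda_i=0$. Replace each remaining score $w_i$ by $w_i+\ln\lambda_i$, rounded with error at most $\delta$ to a multiple of $\delta$. The result is $A(v)$. Finally, $\omega(\pi)=e^w$ if $A(\mathrm{snk})$ has a particle $(w,x)$ belonging to $\pi$, and $\omega(\pi)=0$ otherwise.

Call $y\ge0$ *admissible* at $v$ if $F(\pi)+y\in\mathcal B$ for every path $\pi$ from $\mathrm{src}$ to $v$. Let $h(v)$ be the largest number of arcs on such a path. We claim that, for every $g$ of order $\boldsymbol n$ and every admissible $y$, the two sums

$$\sum_{(w,x)\in A(v)}e^wg(x+y)\qquad\text{and}\qquad\sum_{\pi:\,\mathrm{src}\to v}\Phi(\pi)g(F(\pi)+y) \tag{11}$$

agree within a factor $e^{\pm3\delta h(v)}$.

The claim is exact at $\mathrm{src}$. If $y$ is admissible at $v$, then $y+f(v)$ is admissible at each predecessor. By induction, the candidates at $v$ satisfy the claim with $h(v)-1$ in place of $h(v)$. Compression costs a further factor $e^{\pm2\delta}$ by Lemma 4(b), and rounding costs $e^{\pm\delta}$. This proves the claim. Taking $v=\mathrm{snk}$ and $y=0$ gives (10).

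If all earlier lists have length at most $S$, then $v$ has at most $|V|S$ candidates. By Lemma 4(a), its list has length at most $\sqrt D\,\Lambda(s+\log S)^{O(1)}$, which is at most $S$ for a suitable $S=\sqrt D\,\Lambda s^{O(1)}$. Non-zero multipliers lie between $\nu$ and $2P$, so scores keep $O(s+\log D)$ bits. Each arc contributes at most $S$ candidates, which gives (9).

In the randomized version, use fresh randomness at each node. Every multiplier has conditional expectation one. Induction along $\pi$ then shows that $\mathbb E\,\omega(\pi)$ is within a factor $e^{\pm\delta|V|}$ of $\Phi(\pi)$. The probability of drawing $\pi$ is $\mathbb E[\omega(\pi)g(F(\pi))/\hat Z(g)]$, and the denominator satisfies (10) for every outcome. The last assertion follows. □

### 2.4 Backward Pass

Combining a forward list with a backward list at a node would cost the product of their lengths, which is again about $D$. Instead, we undo the compressions one at a time. Lemma 4(c) shows that this barely amplifies errors if we work with square roots.

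**Theorem 2 (Square-Root Forward-Backward Algorithm).** *Let $g$ have order $\boldsymbol n$ and $Z(g)>0$. All the marginals $P_g(v):=\sum_{\pi\ni v}P_g(\pi)$ can be computed deterministically with additive error at most $\varepsilon$ in time (9). The algorithm also evaluates $g$ once per particle of $A(\mathrm{snk})$, with relative precision $\Theta(\varepsilon/|V|)$.*

*Proof.* Run the forward pass with $\delta$ a sufficiently small constant multiple of $\varepsilon/|V|$, and keep the operator $J_v$ of Lemma 4 at each node. Define

$$\beta_{\mathrm{snk}}(x)=g(x)/\hat Z(g),\qquad \beta_v(x)=\sum_{(v,v')\in E}\phi(v')\,\beta_{v'}(x+f(v')).$$

For a candidate $(w_i,x_i)$ at $v\ne\mathrm{src}$, put $T^v_i=e^{w_i}\beta_v(x_i)$. Expanding $\beta_v$ as a sum over continuations shows that $T^v$ is a flow. Summing (11) over the incoming arcs and the continuations gives

$$\|\sqrt{T^v}\|^2=P_g(v)+O(|V|\delta). \tag{12}$$

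We compute an approximation $\sigma^v$ to $\sqrt{T^v}$ in reverse topological order. A surviving candidate $i$ at $v$ has one child among the candidates at each successor $v'$, which we denote by $i_{v'}$. Put

$$z_i=\Big(\sum_{(v,v')\in E}\big(\sigma^{v'}_{i_{v'}}\big)^2\Big)^{1/2},\qquad \sigma^v=J_vz, \tag{13}$$

with $z_i=0$ for deleted candidates. At the sink, use $z_i=(e^{w}\beta_{\mathrm{snk}}(x))^{1/2}$ for the surviving particle $(w,x)$. Fixed-point arithmetic with $O(s+\log D)$ bits keeps the numerical error of each step below $O(\delta)$ in norm. The output for $v$ is $\|\sigma^v\|^2$, and $P_g(\mathrm{src})=1$.

Let $z^*$ be the vector obtained in place of $z$ from exact values. By the recursion for $\beta$, the number $(z_i^*)^2$ is within a factor $e^{\pm\delta}$ of $\lambda_iT^v_i$. The factor comes from rounding the score. Lemma 4(b), Lemma 4(c) and (12) therefore give

$$\|\sigma^v-\sqrt{T^v}\|\le(1+\delta)\|z-z^*\|+O(\delta). \tag{14}$$

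Each candidate belongs to one arc. At any moment, consider the arcs whose head has been processed and whose tail has not. Let $\mathcal E$ be the Euclidean norm of the errors on all candidates belonging to these arcs.

Processing $v$ removes its outgoing arcs from this set and adds its incoming arcs. By the triangle inequality in (13), $\|z-z^*\|$ is at most the norm of the errors on the outgoing arcs. So (14) shows that $\mathcal E$ becomes at most $(1+\delta)\mathcal E+O(\delta)$.

After the sink is processed, $\mathcal E=O(\delta)$. Hence $\mathcal E=O(|V|\delta)$ throughout, and (12) gives $\|\sigma^v\|^2=P_g(v)+O(|V|\delta)$. The time bound follows from Lemma 4 as in Th.1. □

### 2.5 Optimality

**Theorem 3 (Space).** *Any encoding of a weighted DAG from which all moments of orders $0\le j_k\le n_k$ can be recovered within a factor $2$ needs $\Omega(\sqrt D)$ bits in the worst case. This holds for DAGs with $O(\sqrt D)$ nodes and $b=O(\log 2D)$.*

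*Proof.* Let $A$ be a large integer constant. Let $\mathcal J$ consist of the vectors $j$ with $0\le j_k\le n_k$ and $j_k$ divisible by $A\lceil\sqrt{n_k}\rceil$. Then $|\mathcal J|=\Theta(\sqrt D)$.

Given a non-empty $S\subseteq\mathcal J$, put one parallel node between the source and the sink for each $r\in S$. Give it features $Me^{r_k/n_k}$ and score $-\sum_kr_k^2/(2n_k)$, where $M=100\sum_kn_k$. The source and the sink have zero features and scores. Up to a factor independent of $S$, the moment of order $j\in\mathcal J$ is

$$\sum_{r\in S}\exp\Big(-\sum_k\frac{(r_k-j_k)^2}{2n_k}\Big).$$

This is at least $1$ if $j\in S$. For large $A$, it is at most $1/16$ if $j\notin S$.

Rounding the features to integers and the scores to seven fractional bits changes each moment by a factor of at most $e^{\pm0.03}$. So the encoding determines $S$, and there are $2^{|\mathcal J|}-1$ choices for $S$. □

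For the time bound we use a theorem of Abboud, Bringmann, Hermelin and Shabtay [14]. Under the Strong Exponential Time Hypothesis (SETH), for every $\alpha>0$ there is $\gamma>0$ such that Subset Sum with $q$ numbers and target $t$ cannot be solved in time $O(t^{1-\alpha}2^{\gamma q})$.

**Theorem 4 (Time).** *Assume SETH, and fix $K\ge1$ and $0<\alpha<1/2$. No algorithm approximates the single moment (1) within a factor $2$ in time $D^{1/2-\alpha}$ times a polynomial in the input length, with the orders written in binary. This holds even for a chain of independent binary labels.*

*Proof.* Take a Subset Sum instance whose $q$ numbers are at most $t$. Write each number with $K$ digits in base $M=\lceil(t+1)^{1/K}\rceil$. A subset has sum $t$ exactly when its vector $\sigma$ of digitwise sums satisfies

$$\sum_k\sigma_kM^{k-1}=t,\qquad 0\le\sigma_k<qM.$$

The preceding coordinates determine $\sigma_k$ modulo $M$. So there are at most $q^K$ such vectors, and we test each of them.

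Put $\tau=qM$ and $n_1=\dots=n_K=n=6(q+3)\tau^2$. Build a chain with one binary label per number. Selecting the number adds its digit vector to $F$, and the source has features $\tau-\sigma_k$. Give each node the integer score $w(v)=-(n/\tau)\sum_kf_k(v)$.

After division by $(\tau/e)^{Kn}$, a path contributes

$$\exp\Big(-n\sum_k\chi(F_k(\pi)/\tau)\Big),\qquad \chi(r)=r-1-\ln r,$$

to (1). The contribution is $1$ if the digitwise sum is $\sigma$. The function $\chi$ is non-negative, and $\chi(x/\tau)\ge1/(6\tau^2)$ for every positive integer $x\ne\tau$. All other paths together therefore contribute at most $2^qe^{-q-3}<1/8$.

So an approximation within a factor $2$ decides whether $\sigma$ is attained. Since $D=O(t^2q^{3K})$, the assumed algorithm would solve Subset Sum in time $t^{1-2\alpha}(q+\log t)^{O(1)}$. This contradicts [14]. □

## 3 Application of the Algorithm

### 3.1 Mixed Moments

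Taking $y=0$ in (11) shows that the list $A(v)$ determines, with relative error $O(\varepsilon)$, all $\prod_k(n_k+1)$ forward variables that [1] stores at $v$. Th.2 also covers the summations in the second theorem of [1]. For any node function $\acute f$,

$$\sum_\pi\Phi(\pi)g(F(\pi))\sum_{v\in\pi}\acute f(v)=Z(g)\sum_v\acute f(v)P_g(v).$$

One forward and one backward pass thus serve any number of sparse features, each with error $O(\varepsilon)Z(g)\sum_v|\acute f(v)|$.

### 3.2 Conditional Random Fields with Polynomial Energies

A polynomial kernel on the global features leads to the model $P(\pi)\propto\Phi(\pi)\exp p(F(\pi))$ for a real polynomial $p$. Here the features may have either sign, and $p$ need not be convex or concave. Let $\kappa\ge2$ bound $\max p-\min p$ on the bounding box of the vectors $F(\pi)$, and let $b$ also bound the bit lengths of the coefficients.

**Corollary 1.** *For fixed $K$ and fixed degree, the log-partition function and all node marginals of this model can be computed deterministically within $\pm\varepsilon$ in time*

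$$(|V|+|E|)\,\kappa^{K/2+o(1)}s^{O(1)}.$$

*A sample with pointwise relative error $\varepsilon$ can be drawn in the same expected time. Under SETH, the exponent $K/2$ for the partition function is optimal already in degree two.*

*Proof.* Let $d(v)$ be the coordinatewise minimum of $F$ over the paths from $\mathrm{src}$ to $v$. Subdivide each arc $(u,v)$ by a node with score zero and features $d(u)+f(v)-d(v)\ge0$, and set the old features to zero. This translates every $F(\pi)$ by $-d(\mathrm{snk})$. We translate $p$ accordingly and drop any constant coordinates.

Rescale $\mathcal B$ to the unit cube. All norms on polynomials of fixed degree are equivalent, so the non-constant coefficients of $p$ become $O(\kappa)$. Thus $e^p$ has order $(O(\kappa),\dots,O(\kappa))$, and Th.1 and Th.2 apply.

For the lower bound, use the chain of Th.4 with zero scores and $p(x)=-(q+3)\sum_k(x_k-\tau)^2$. The same gap between $1$ and $1/8$ results, and $\kappa=O(q^3t^{2/K})$. □

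A monomial of fixed degree times $e^p$ has the same order up to constants. The forward list therefore also gives the gradient with respect to the coefficients of $p$. While the local scores stay fixed, one list serves all polynomials of that degree with the given bound $\kappa$.

For convex quadratic $p$, the exponent $K/2$ can also be obtained by discretizing the Hubbard–Stratonovich transform [15]. For concave or indefinite quadratics that integral oscillates, and the same discretization controls only the absolute error.

### 3.3 Low-Rank Ising Models

Consider an Ising model on $m$ spins whose interaction matrix $A$ has rank $K$ and is given by its spectral decomposition. It is a chain of independent labels with a quadratic energy and $\kappa=O(1+m\|A\|)$. Corollary 1 normalizes it deterministically in time $m\,\kappa^{K/2+o(1)}s^{O(1)}$, whatever the signs of the eigenvalues.

The partition-function bound of Koehler, Lee and Risteski [16] is proportional to $\varepsilon^{-2}$ and exponential in the total size of the negative eigenvalues. Their theorem also allows an additional full-rank interaction of small norm, which ours does not.

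### 3.4 Expected F-Measure

The F-measure used in [1] is $g(x)=2x_1/(x_2+L_0)$, where $x_1$ counts correct labels, $x_2$ is the output length and $L_0>0$ is the reference length. It has order $(1,1)$, however much the output lengths vary. Its expectation is $Z(g)/Z(1)$, and

$$\frac{\partial}{\partial w(v)}\frac{Z(g)}{Z(1)}=\frac{Z(g)}{Z(1)}\big(P_g(v)-P_1(v)\big).$$

Both are therefore computable in time $(|V|+|E|)s^{O(1)}$, with a proved error bound in place of an experimentally chosen truncation order.

## 4 Further Possibilities

The results are asymptotic. The factor $s^{O(1)}$ has a large exponent that grows with $K$, and the exact recursion of [1] remains preferable at small orders. That recursion also accepts complex potentials and signed features in (1). Our relative-error argument relies on positivity and does not cover those cases.

Two algorithmic questions remain. One is whether $\Lambda$ can be replaced by a power of $\log D$. The other concerns parse forests. There a rule combines two lists, and forming all pairs before compression costs $D^{1+o(1)}$. We do not know whether this step can be done in time $D^{1/2+o(1)}$.

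## 5 Conclusion

For positive potentials and non-negative features, the $D$ forward variables of the generalized forward-backward algorithm can be replaced by about $\sqrt D$ weighted paths. These paths can be maintained in time nearly linear in their number and in the size of the trellis. They give high-precision moments, partition functions, marginals and samples for every global factor of the corresponding order. The square root cannot be improved in space, and it cannot be improved in time unless SETH fails.
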